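# Learning chain graph models; A short proof by an exact orientation rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pattern of a chain graph with $n$ vertices and fixed maximum degree $k$ can be learned from the independence facts of a faithful distribution in time $O(n^{k+2})$. This is the main result of Meek (1995). The orientation step printed there is incorrect. Later procedures recover the pattern by an induction on the length of complexes, or by orienting too many edges and then pruning them with a path search. This paper gives a proof which needs neither device. A small change to the collider rule of the PC algorithm decides exactly, one edge at a time, whether an edge is an arrow of the pattern. The proof uses only the definition of the moral graph and one shortest path.

## 1 Introduction

This paper gives a short proof that chain graph models can be learned from conditional independence facts. Chain graphs are due to Lauritzen and Wermuth (1989), and Frydenberg (1990) showed that their equivalence classes are described by adjacencies and minimal complexes, that is, by patterns. Meek (1995) proposed to learn the pattern by adding an orientation step to the adjacency search of the PC algorithm (Spirtes et al. 1993). Studený (1996, 1997) recovered the complexes in order of length, with tests that range over exponentially many conditioning sets. Ma et al. (2008) gave a polynomial orientation step followed by a pruning step, and Javidian et al. (2020) combined these two steps with the PC adjacency search. That combination is the work closest to this paper.

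Meek's own orientation step does not always return the pattern (see Section 3.3), so any proof of his result has to alter it. Here it is replaced by a single rule. The hypotheses, the output and the time bound are his.

## 2 Notation and definitions

A graph $G$ has a finite vertex set $V$ and at most one edge between two distinct vertices, either a *line* $\alpha - \beta$ or an *arrow* $\alpha \to \beta$. In the second case $\beta$ is a *child* of $\alpha$. The set of vertices adjacent to $\alpha$ is $ADJ(\alpha)$, and the *boundary* of $\alpha$ is $bd(\alpha) = \{\beta \mid \beta \to \alpha \text{ or } \beta - \alpha\}$.

A vertex $\alpha$ *leads to* $\beta$ if $\beta$ can be reached from $\alpha$ in zero or more steps, each along a line or forward along an arrow. If this can be done using at least one arrow then $\beta$ is a *descendant* of $\alpha$. A *chain graph* is a graph in which no vertex is its own descendant. The *component* $\tau(\alpha)$ consists of $\alpha$ and the vertices reachable from it along lines. In a chain graph every edge inside a component is a line. The *anterior set* $an(A)$ consists of the vertices which lead to a member of $A$. It is a union of components.

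A *minimal complex* is an induced subgraph of the form
$$\alpha \to \beta_1 - \cdots - \beta_r \leftarrow \gamma \qquad (r \ge 1).$$
This is Frydenberg's notion, in the form given by Studený (1996). The graph $pattern(G)$ is obtained from $G$ by turning into a line each arrow which belongs to no minimal complex.

Let $M(A)$ be the moral graph of the subgraph induced by $an(A)$. It is the undirected graph on $an(A)$ in which two vertices are joined if and only if they are adjacent in $G$ or both have a child in the same component contained in $an(A)$. We write $M(\alpha,\beta,S)$ for $M(\{\alpha,\beta\} \cup S)$, and similarly for $an$. Since "leads to" is transitive,
$$A \subseteq an(B) \quad\text{implies that}\quad M(A) \text{ is a subgraph of } M(B). \tag{1}$$
In particular, $M(\alpha,\beta,S) = M(\alpha,\beta)$ when $S \subseteq an(\alpha,\beta)$.

A distribution $P$ is *faithful* to $G$ if its independence facts are exactly those given by separation in these moral graphs (Lauritzen's rule). We use this only for distinct vertices $\alpha, \beta$ and $S \subseteq V \setminus \{\alpha,\beta\}$, where it reads:

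> $\alpha$ and $\beta$ are dependent given $S$ if and only if some path between them in $M(\alpha,\beta,S)$ avoids $S$.

As in Meek (1995), a test of independence is assumed to be correct and counts as one step.

## 3 Learning chain graphs

**Theorem 1** *Let $P$ be faithful to a chain graph $G$ with $n$ vertices and maximum degree $k$. The algorithm learn-cg below, given only $V$ and tests of independence in $P$, returns $pattern(G)$. It conditions on at most $k$ variables at a time, and for fixed $k$ it runs in time $O(n^{k+2})$.*

### 3.1 The algorithm

The function find-ug is the PC adjacency search, which Meek also uses. For adjacent $\alpha$ and $\beta$ put
$$N(\alpha,\beta) = (\{\alpha\} \cup ADJ(\alpha)) \setminus \{\beta\}.$$
In the code, ADJ and N are computed in the working graph H.

```
Function find-ug(V,P);
   begin
      H = complete undirected graph on V
      i = 0
      repeat
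         for each ordered pair A, C still adjacent in H do
            if A, C are independent given some
               i-element subset S of ADJ(A)\{C}
            then delete their edge and set Sep(A,C) = Sep(C,A) = S
         i = i + 1
      until every vertex of H has degree less than i
      return(H,Sep)
   end

Function learn-cg(V,P);
   begin
      (H,Sep) = find-ug(V,P)
      for each ordered pair A, B adjacent in H do
         for each C other than A and not in ADJ(A) do
            if B is not in Sep(A,C)
               and B, C are dependent given Sep(A,C)
               and B, C are dependent given each subset of N(A,B)
            then orient A -> B in H
      return(H)
   end
```

The PC algorithm orients $\alpha \to \beta$ when $\beta \notin Sep(\alpha,\gamma)$ and $\beta$ is adjacent to $\gamma$. The rule above asks only that $\beta$ and $\gamma$ appear adjacent when tested against $Sep(\alpha,\gamma)$ and the subsets of $N(\alpha,\beta)$.

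### 3.2 Correctness and complexity

Three facts are needed. The first two are standard, and the third says that the orientation rule is exact. Throughout, $P$ is faithful to the chain graph $G$.

**Fact 1** *If $\gamma$ is not a descendant of $\beta$ and $\epsilon \in \tau(\beta)$, then every neighbor of $\epsilon$ in $M(\beta,\gamma)$ is in $bd(\epsilon)$.*

Proof — Any other neighbor requires $\epsilon$ to have a child in $an(\beta,\gamma)$. That child would make $\beta$ or $\gamma$ a descendant of $\beta$. □

**Fact 2** *Distinct nonadjacent vertices $\alpha$ and $\gamma$ are independent given $bd(\alpha)$ or given $bd(\gamma)$.*

Proof — They cannot be descendants of each other, so say that $\gamma$ is not a descendant of $\alpha$. By Fact 1, $bd(\alpha)$ contains every neighbor of $\alpha$ in $M(\alpha,\gamma) = M(\alpha,\gamma,bd(\alpha))$. □

**Fact 3** *For each pair of distinct nonadjacent vertices $\alpha, \gamma$, let $Sep(\alpha,\gamma)$ be any set given which they are independent. Let $\alpha$ and $\beta$ be adjacent. Then $\alpha \to \beta$ in $pattern(G)$ if and only if there is a vertex $\gamma \notin \{\alpha\} \cup ADJ(\alpha)$ such that*

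*(i) $\beta \notin Sep(\alpha,\gamma)$, and $\beta$ and $\gamma$ are dependent given $Sep(\alpha,\gamma)$; and*

*(ii) $\beta$ and $\gamma$ are dependent given each subset of $N(\alpha,\beta)$.*

Proof — Write $S = Sep(\alpha,\gamma)$ and $N = N(\alpha,\beta)$.

Let $\alpha \to \beta - \cdots \leftarrow \gamma$ be a minimal complex and let $\pi$ be its part from $\beta$ to $\gamma$. The set $S$ contains no vertex of $\tau(\beta)$, since otherwise $\alpha$ and $\gamma$ would be joined in $M(\alpha,\gamma,S)$. So $\pi$ avoids $S$. It avoids $N$ because the complex is an induced subgraph. As $\pi$ is a path in $M(\beta,\gamma,T)$ for every $T$, both (i) and (ii) hold.

Conversely, let $\gamma$ satisfy (i) and (ii). By (i), some path from $\beta$ to $\gamma$ in $M(\beta,\gamma,S)$ avoids $S$. If $\beta$ were in $an(\alpha,\gamma)$, then by (1) this path and the edge between $\alpha$ and $\beta$ would connect $\alpha$ to $\gamma$ in $M(\alpha,\gamma,S)$ while avoiding $S$, contrary to the choice of $S$. So $\beta$ leads to neither $\alpha$ nor $\gamma$. Hence $\alpha \to \beta$ in $G$, and $\gamma$ is neither in $\tau(\beta)$ nor a descendant of $\beta$.

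Now apply (ii) to the subset $N \cap an(\beta,\gamma)$. By (1), some path from $\beta$ to $\gamma$ in $M(\beta,\gamma)$ avoids $N$. Take a shortest such path and cut it at its first vertex $\delta$ outside $\tau(\beta)$. By Fact 1 each step of this segment goes from a vertex into its boundary, so in $G$ the segment reads $\beta - \cdots - \epsilon \leftarrow \delta$, possibly with $\epsilon = \beta$. It has no chord because the path is shortest. No vertex after $\beta$ is equal or adjacent to $\alpha$ because the path avoids $N$. Thus $\alpha \to \beta - \cdots - \epsilon \leftarrow \delta$ is a minimal complex. □

Proof of Theorem 1 — Adjacent vertices are dependent given every set, so find-ug never deletes an edge of $G$. The maximum degree of $H$ therefore stays at least $k$, and the rounds $i = 0, \ldots, k$ are all run. Each $bd(\alpha)$ has at most $k$ members, all of which remain adjacent to $\alpha$ in $H$. By Fact 2 every edge not in $G$ is deleted by the end of round $k$. So find-ug stops there, with the adjacencies of $G$ and a separating set for each nonadjacent pair. By Fact 3, learn-cg returns $pattern(G)$.

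The adjacency search uses at most $n(n-1)\sum_{i=0}^{k}\binom{n-2}{i}$ tests. Since $|N(\alpha,\beta)| \le k$, the orientation step uses at most $kn^2(2^k+1)$ tests. Every conditioning set has at most $k$ members, and for fixed $k$ the loops take time $O(n^{k+2})$ in all. □

### 3.3 Relating the proof to earlier proofs

**Meek's orientation step.** For each nonadjacent pair $\alpha, \gamma$, Meek's procedure orient-cg finds a maximal subset of $ADJ(\alpha)$ given which the two are independent. It then orients the edges from $\alpha$ to the members of $ADJ(\alpha)$ outside that subset. Consider the graph with the four arrows
$$\alpha \to \beta, \qquad \gamma \to \beta, \qquad \alpha \to \delta, \qquad \beta \to \delta .$$
Its only minimal complex is $\alpha \to \beta \leftarrow \gamma$. The only subset of $ADJ(\alpha) = \{\beta,\delta\}$ which separates $\alpha$ from $\gamma$ is the empty set. So orient-cg orients $\alpha \to \delta$, which is a line in the pattern. Moreover, because of the moral path $\gamma - \alpha - \delta$, no subset of $ADJ(\gamma) = \{\beta\}$ separates $\gamma$ from $\delta$. Thus the set asserted in Meek's Fact 2 need not exist.

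**Orienting and then pruning.** Ma et al. (2008), followed by Javidian et al. (2020), orient $\alpha \to \beta$ when $\alpha$ and $\gamma$ are dependent given $Sep(\alpha,\gamma) \cup \{\beta\}$. In the example this also orients $\alpha \to \delta$. A third phase therefore examines pairs of candidate arrows, searches for suitable undirected paths between their heads, and erases the orientations not confirmed in this way. Once the adjacencies are known, a complete proof by this route has four things to show:

- every candidate is an arrow of $G$;
- every arrow of the pattern is a candidate;
- the intermediate graph, whose lines may be arrows of $G$, has the same minimal complexes as $G$;
- the path search finds exactly the arrows of those complexes, within the time bound.

The first two correspond to the first two arguments in the proof of Fact 3. The last two, with the intermediate graph and the search itself, are replaced by condition (ii) and the final paragraph of that proof. In the example, (ii) rejects $\alpha \to \delta$ at once, since $\delta$ and $\gamma$ are independent given $\{\alpha,\beta\}$.

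**Induction on complexes.** Studený (1996) characterizes a long complex under the hypothesis that it contains no shorter one (his Lemma 7.4), and then carries two invariants through a sequence of partially oriented graphs. Fact 3 needs no such order because the algorithm never has to identify a complex. The vertex $\gamma$ only certifies that one exists, and the complex found in the proof may end at a different vertex $\delta$.

**Sources of the ingredients.** The argument for Facts 1 and 2 is that of Studený (1996, Lemma 7.1). Condition (i) is a variant of the test of Ma et al., and the observations behind it appear in Meek's Facts 1 and 3. Colombo et al. (2012) use a similar dependence check for unshielded triples. Intersecting a candidate separator with an anterior set is a familiar device (see Tian et al. 1998). What is new here, to my knowledge, is condition (ii) and the resulting exact criterion.

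## 4 Final Remarks

The pattern of a chain graph can be learned by the PC adjacency search and one orientation rule, and the correctness of both follows directly from the definition of the moral graph. Three comments may be added.

- Theorem 1 covers the other two classes treated by Meek. An undirected graph is its own pattern, and in a directed acyclic graph the minimal complexes are the unshielded colliders.

- The rule is local. The decision on $\alpha \to \beta$ uses $ADJ(\alpha)$, the sets $Sep(\alpha,\cdot)$ and tests of order at most $k$. It consults no other adjacency and no earlier orientation, however long the complex may be.

- Meek left open whether every chain graph has a faithful distribution. Studený and Bouckaert (1998) proved that every chain graph has a strictly positive discrete one. The proof of Theorem 1 does not use this result, but it shows that the hypothesis can be met for every $G$, including the example of Section 3.3.

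## References

Colombo, D., M. Maathuis, M. Kalisch, and T. Richardson (2012). Learning high-dimensional directed acyclic graphs with latent and selection variables. *Annals of Statistics 40*, 294–321.

Frydenberg, M. (1990). The chain graph Markov property. *Scandinavian Journal of Statistics 17*, 333–353.

Javidian, M. A., M. Valtorta, and P. Jamshidi (2020). Learning LWF chain graphs: an order independent algorithm. arXiv:2005.14037.

Lauritzen, S. and N. Wermuth (1989). Graphical models for associations between variables, some of which are qualitative and some quantitative. *Annals of Statistics 17*, 31–57.

Ma, Z., X. Xie, and Z. Geng (2008). Structural learning of chain graphs via decomposition. *Journal of Machine Learning Research 9*, 2847–2880.

Meek, C. (1995). Relating graphical frameworks; Undirected, directed acyclic and chain graph models. Technical report, Department of Philosophy, Carnegie Mellon University.

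Spirtes, P., C. Glymour, and R. Scheines (1993). *Causation, Prediction, and Search.* Springer-Verlag.

Studený, M. (1996). On separation criterion and recovery algorithm for chain graphs. In *Uncertainty in Artificial Intelligence 12.* arXiv:1302.3606.

Studený, M. (1997). A recovery algorithm for chain graphs. *International Journal of Approximate Reasoning 17*, 265–293.

Studený, M. and R. Bouckaert (1998). On chain graph models for description of conditional independence structures. *Annals of Statistics 26*, 1434–1495.

Tian, J., A. Paz, and J. Pearl (1998). Finding minimal d-separators. Technical Report R-254, Computer Science Department, UCLA.
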